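# Limits on the Decomposition of Liouville Operators for Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The occupation kernel method expands a vector field as $f=\sum\theta_iY_i$ and its Liouville operator as $A_f=\sum\theta_iA_{Y_i}$, under the hypothesis that the $A_{Y_i}$ share a dense domain. This manuscript shows that, for monomial bases, the second identity can fail even after the sum is replaced by its closure. For the Gaussian kernel it holds in degree at most one and in dimension one, and both bounds are sharp. It fails at every width for a quadratic field on $\mathbb R^6$ and for a cubic field on $\mathbb R^2$. The same two fields defeat every translation invariant kernel whose spectral density is positive, continuous, and $O(\|\xi\|^{-n-2-\delta})$ for some $\delta>0$. In the cubic example, arbitrarily small parameter errors leave the identified operator a fixed distance from the true one. For the exponential dot product kernel, every polynomial field satisfies the identity at all but countably many widths. The exceptional set is empty in degree at most two and can be dense in degree four. Whether it is always empty in degree three is left open.

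## 1. Introduction

Let $\dot x=f(x)$ be a dynamical system on $\mathbb R^n$ whose right hand side is a polynomial with unknown coefficients. The occupation kernel method of Rosenfeld, Russo, Kamalapurkar, and Johnson [1] represents such a system by the Liouville operator $A_fg=\nabla g\cdot f$, taken on its maximal domain in a reproducing kernel Hilbert space (RKHS). This operator is split into the Liouville operators of a basis, and the pieces are tested against kernel functions to estimate the coefficients. Assumption 1 of [1], a common dense domain for the pieces, is introduced to justify the splitting.

Monomial bases satisfy that assumption. However, an unbounded operator is determined by its values on a subspace only when the subspace is a core, that is, dense in the graph norm. This stronger property is needed if computations with kernel functions are to describe all of $A_f$.

Earlier work on Liouville operators establishes closedness, density of domains, and compactness between different spaces [1, 2, 3, 4]. The question of cores goes back to Friedrichs [5]. For volume preserving flows on $L^2$, finite escape time is the classical obstruction [6], and positive results are available for coefficients of linear growth [7].

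On the Fock space, Newman and Shapiro [8] asked whether kernel functions span a core for multiplication operators. The answer is affirmative for polynomial symbols, and Belov and Borichev [9] found a transcendental counterexample. Differential operators and polynomial Hamiltonians on that space are studied in [10, 11, 12], and it is known that such Hamiltonians can have several closed realizations. These results do not settle the question for real vector fields over a RKHS. In particular, finite escape time is not the deciding factor here: $\dot x=1+x^2$ has the core property for both kernels of [1], while a system with only bounded trajectories can lack it.

This manuscript contributes the following.

- A planar cubic system and a six dimensional quadratic system are constructed for which the splitting fails over every sufficiently smooth translation invariant kernel with a positive continuous spectral density (Theorems 5.2 and 5.4). For the Gaussian kernel, dimension two and degree two are each the least possible (Section 4).
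- For the cubic system, the error in the identified operator is bounded below independently of the size of the parameter error (Theorem 5.2).
- For the exponential dot product kernel and any polynomial system, the splitting is shown to fail at no more than countably many widths (Theorem 6.2). These widths can be dense (Theorem 6.4).
- A quartic system is given with a conserved quantity that lies in the exponential dot product space but cannot be approached by kernel expansions with small residual (Theorem 6.5).

Several classical ideas are used. Theorem 4.1 follows Carleman's criterion for Jacobi matrices, and Lemma 6.3 is an analogue of the limit circle case [13]. Theorem 6.2 resembles the discreteness of exceptional weights for elliptic operators [14], although no ellipticity is assumed. The quadratic example is built around a planar system with a circular limit cycle, of the type found by Qin [15].

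Section 2 states the problem and Section 3 collects preliminaries. Section 4 gives the positive results that hold at every width. Sections 5 and 6 treat translation invariant kernels and the exponential dot product kernel, respectively, and Section 7 discusses the consequences.

## 2. Problem formulation

Let $H$ be a RKHS of continuously differentiable functions on $\mathbb R^n$. As in [1], $A_f$ is the closed operator with domain $\mathcal D(A_f)=\{g\in H:\nabla g\cdot f\in H\}$. Let $Y_1,\dots,Y_M$ be the monomial fields $x^\alpha e_j$ with $|\alpha|\le d$, and set
$$\mathcal D_d:=\bigcap_{i=1}^M\mathcal D(A_{Y_i}).$$

**Definition 2.1.** A field $f=\sum\theta_iY_i$ of degree $d$ is *decomposable* over $H$ if $\mathcal D_d$ is a core for $A_f$. Equivalently, $A_f$ is the closure of $\sum\theta_iA_{Y_i}$ defined on $\mathcal D_d$.

**Definition 2.2.** The operator $A_f$ is *stable* if the following holds whenever the $f_j$ have degree at most $d$ and their coefficients converge to those of $f$. For each $g\in\mathcal D(A_f)$ there are $g_j\in\mathcal D(A_{f_j})$ with $g_j\to g$ and $A_{f_j}g_j\to A_fg$.

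Stability is a weak form of the statement that identifying the parameters identifies the operator. Since $A_{f_j}p\to A_fp$ for each $p\in\mathcal D_d$, decomposability implies stability.

Fix a set of centers in $\mathbb R^n$ whose closure has nonempty interior. A *kernel expansion* is a finite linear combination of the functions $K(\cdot,c)$ with $c$ in this set. Complex valued functions are allowed in the proofs, since complexification does not affect whether a subspace is a core.

## 3. Preliminaries

### 3.1. Reproducing Kernel Hilbert Spaces

The native space $E_\mu$ of the kernel $e^{\mu x^Ty}$ consists of the entire functions $g=\sum c_\alpha x^\alpha$ with
$$\|g\|^2=\sum_\alpha|c_\alpha|^2\,\alpha!\,\mu^{-|\alpha|}=(\mu/\pi)^n\int_{\mathbb C^n}|g(z)|^2e^{-\mu\|z\|^2}dz<\infty .$$
The homogeneous parts $g_k$ of $g$ are orthogonal. On homogeneous polynomials of degree $k$, the operators $x_j$ and $\partial_j$ have norm $O(\sqrt{k+1})$.

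Let $G_\mu$ be the native space of $\exp(-\|x-y\|^2/\mu)$. For both kernels, $\mu$ will be called the width. The map $Jg=e^{x^Tx/\mu}g$ is unitary from $G_\mu$ onto $E_{2/\mu}$ and carries kernel functions to multiples of kernel functions (cf. [16, Chapter 4]). It satisfies
$$JA_fJ^{-1}=A_f-\tfrac2\mu\,x^Tf(x).\tag{3.1}$$
By analyticity, restricting $E_\mu$ or $G_\mu$ to a compact set with nonempty interior changes neither the space nor the operators.

**Definition 3.1.** A kernel $K(x,y)=\int e^{i\xi\cdot(x-y)}w(\xi)\,d\xi$ is *admissible* if $w$ is even, continuous, positive, and $O(\|\xi\|^{-n-2-\delta})$ for some $\delta>0$.

Gaussians of every width are admissible, as are Matérn kernels with smoothness parameter greater than one. The squared native norm is a multiple of $\int|\hat g|^2/w$ (cf. [17, Chapter 10]). Hence $H$ embeds in the Sobolev space of order $n/2+1+\delta/2$, and the following hold.

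- **(K1)** Each $g\in H$ is $C^1$ and vanishes at infinity, and $\|g\|_\infty+\|\nabla g\|_\infty\le C\|g\|_H$.
- **(K2)** Each function in $L^2$ with compactly supported Fourier transform is in $H$.
- **(K3)** For any splitting $x=(x',y)$ of the coordinates, $\int\sup_y(|g|+\|\nabla_yg\|)^2\,dx'\le C\|g\|_H^2$.

Property (K3) is the Sobolev embedding in $y$, integrated over $x'$. The space $\mathcal D_d$ contains every $g$ with $\hat g\in C_c^\infty$, so it is dense and Assumption 1 of [1] holds.

### 3.2. Cores of Differential Operators

Let $T$ be a differential operator with polynomial coefficients, taken on its maximal domain in $E_\mu$. It is closed, because norm convergence implies locally uniform convergence on $\mathbb C^n$. Let $\mathcal D_0(T)$ be the closure of the polynomials in its graph norm, and write $R_rg=g(r\,\cdot)$. For $0<r<1$ the $R_r$ are contractions, and they converge strongly to the identity as $r\uparrow1$.

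**Lemma 3.2.** *If $g\in E_\mu$ and $0<r<1$, then $R_rg\in\mathcal D_0(T)$. In particular, $E_\nu\subset\mathcal D_0(T)$ for $\nu<\mu$. Moreover, $\mathcal D_0(T)$ is the graph closure of the kernel expansions.*

*Proof.* Since $\|Tg_k\|\le C(k+1)^m\|g_k\|$ for some $m$, the series $\sum r^kg_k$ converges in the graph norm. Also, $E_\nu=R_rE_\mu$ for $r=\sqrt{\nu/\mu}$.

The power series $e^{\mu c^Tx}=\sum_\alpha c^\alpha\mu^{|\alpha|}x^\alpha/\alpha!$ converges absolutely in the graph norm for every $c$. If a vector is graph orthogonal to the kernel functions at all of the centers, the identity theorem shows that it is graph orthogonal to every $x^\alpha$. ∎

Applied to $A_{Y_i}$ and $JA_{Y_i}J^{-1}$, the lemma shows that kernel expansions lie in $\mathcal D_d$ for both $E_\mu$ and $G_\mu$. Thus $f$ is decomposable whenever they form a core.

## 4. Systems That Are Decomposable at Every Width

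**Theorem 4.1.** *Let $f=f_0+f_1$, where $f_0$ is affine and $f_1$ is a homogeneous polynomial field. Then kernel expansions form a core for $A_f$ over every $E_\mu$. If $x^Tf_1(x)\equiv0$, the same is true over every $G_\mu$.*

*Proof.* By (3.1) and Lemma 3.2, it suffices to show that polynomials are a core for
$$T=A_{f_1}+\sum_{j=-1}^2T_j,$$
where $T_j$ shifts degrees by $j$ and $\|T_jg_k\|\le C(k+1)\|g_k\|$. The operator $A_{f_1}$ shifts degrees by a fixed integer $e$.

Let $g$ be in the maximal domain. Put $s_m(k)=\max(0,1-|k|/m)$ and $p_m=\sum_ks_m(k)g_k$. Then $p_m\to g$, and
$$Tp_m-\sum_ks_m(k-e)(Tg)_k=\sum_j\sum_k\big(s_m(k)-s_m(k+j-e)\big)T_jg_k .$$
The sum on the left tends to $Tg$. The squared norm of the right side is at most $C\sum_{k\le m+C}\big((k+1)/m\big)^2\|g_k\|^2$, which tends to zero by dominated convergence. ∎

**Proposition 4.2.** *If $n=1$, every polynomial field is decomposable over $E_\mu$ and $G_\mu$.*

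*Proof.* Each space consists of all entire functions that are square integrable against a continuous weight on $\mathbb C$. If $f\ne0$ has degree $d$, then $|z|^j\le C|f(z)|$ for $j\le d$ and large $|z|$. Hence $\mathcal D(A_f)=\mathcal D_d$. ∎

## 5. Counterexamples for Translation Invariant Kernels

Throughout this section, $H$ is the native space of an admissible kernel and $\langle x\rangle=1+\|x\|$. Both examples use a first integral that decays at infinity. The next lemma converts it into a member of $\mathcal D(A_f)$.

**Lemma 5.1.** *Let $f$ have degree $d$, and let $\nu>d+n/2$ and $r\ge2$. Suppose that $g_0\in C^r\cap L^2$, that $\nabla g_0\cdot f\in L^2$, and that the derivatives of $g_0$ of order $r$ are $O(\langle x\rangle^{-\nu})$. Then there is $g\in\mathcal D(A_f)$ with $\nabla(g-g_0)=O(\langle x\rangle^{-\nu})$.*

*Proof.* Choose a Schwartz function $\varphi$ of integral one whose Fourier transform is compactly supported and constant near zero. Set $g=\varphi*g_0$. The moments of $\varphi$ of positive order vanish, so Taylor's formula gives
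$$\|\nabla g(x)-\nabla g_0(x)\|\le C\int|\varphi(z)|\,\|z\|^{r-1}\sup_{0\le t\le1}\langle x-tz\rangle^{-\nu}dz\le C\langle x\rangle^{-\nu}.$$
Consequently $\nabla g\cdot f\in L^2$. Both $g$ and $\nabla g\cdot f$ have compactly supported Fourier transforms, so (K2) applies. ∎

### 5.1. A Planar Cubic System

**System 1.** For $b,c\in(2,5/2)$, let
$$f_{b,c}(x)=\begin{pmatrix}x_1^3-c\,x_1x_2^2\\ b\,x_1^2x_2-x_2^3\end{pmatrix}.$$

**Theorem 5.2.** *Fix $b\in(2,5/2)$ and let $f=f_{b,b}$. For every admissible kernel on $\mathbb R^2$ there are $g\in\mathcal D(A_f)$ and $\delta_0>0$ such that*

1. *$\|A_fg-A_fp\|_H\ge\delta_0$ for all $p\in\mathcal D_3$;*
2. *$\|A_fg-A_{f_{b,c}}p\|_H\ge\delta_0$ for all $c\in(b,5/2)$ and all $p\in\mathcal D(A_{f_{b,c}})$.*

*In particular, $f$ is not decomposable and $A_f$ is not stable.*

*Proof.* Define
$$\ell(h)=\int_0^\infty t^{b-3}\,\partial_2h(t,0)\,dt .$$
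The weight is integrable at zero and square integrable at infinity, so $\ell$ is bounded on $H$ by (K1) and (K3).

Let $c\in(2,5/2)$, $p\in\mathcal D(A_{f_{b,c}})$, $h=A_{f_{b,c}}p$, and $\phi(t)=\partial_2p(t,0)$. Difference quotients in $x_2$ give $t^3\phi'+bt^2\phi=\partial_2h(t,0)$ in the sense of distributions. Hence $(t^b\phi)'=t^{b-3}\partial_2h(t,0)$ for $t>0$, and
$$\ell(h)=\lim_{t\to\infty}t^b\partial_2p(t,0)=\partial_2p(1,0)+\int_1^\infty t^{b-3}\partial_2h(t,0)\,dt.\tag{5.1}$$
If $p\in\mathcal D_3$, then $x_1^3\partial_2p$ is bounded, so $\ell(A_fp)=0$.

Along solutions of $\dot x=f(x)$, the logarithmic derivative of $\|x\|$ is $x_1^2-x_2^2$, and that of $x_1x_2$ is $(1+b)(x_1^2-x_2^2)$. Thus
$$I(x)=x_1x_2\|x\|^{-1-b}$$
is a first integral, homogeneous of degree $1-b<-1$. Let $g_0$ be smooth and equal to $I$ outside the unit disc. Lemma 5.1 applies with $r=3$ and $\nu=b+2$. Since $\partial_2I(t,0)=t^{-b}$, the resulting $g$ has $\ell(A_fg)=1$. This proves the first assertion with $\delta_0=1/\|\ell\|$.

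For the second assertion it suffices to show that $\ell(h)=0$ whenever $c>b$. Write $v=x_2/x_1$. In the sector $0<v\le1/2$, the orbits of $f_{b,c}$ satisfy $\dot x_1=x_1^3(1-cv^2)$ and
$$b\le\frac{d\log x_2}{d\log x_1}=\frac{b-v^2}{1-cv^2}\le b+Cv^2 .$$
The backward orbit of $(1,1/2)$ is therefore a graph $x_2=\Theta(x_1)$, with $\Theta(t)\le t^b/2$ and $\Theta(t)/t^b\to\kappa>0$ as $t\to0$. By homogeneity, the backward orbit of $(R,R/2)$ is $x_2=R\Theta(x_1/R)$.

Integration along this orbit, and along the $x_1$ axis where $p\to0$, gives
$$p(R,R/2)=p\big(1,R\Theta(1/R)\big)+\int_1^R\frac{h(t,R\Theta(t/R))}{t^3(1-cv^2)}\,dt,\qquad 0=p(1,0)+\int_1^\infty\frac{h(t,0)}{t^3}\,dt .$$
Here $v\le(t/R)^{b-1}$ and $h$ is bounded. Dropping the factor $1-cv^2$ and truncating the second integral at $R$ each cost $O(R^{-2})$.

Subtract the two identities and multiply by $R^{b-1}$. The integrand is then dominated by $t^{b-3}\sup_{x_2}|\partial_2h(t,x_2)|$, which is integrable by (K3). Dominated convergence and (5.1) yield
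$$R^{b-1}p(R,R/2)\to\kappa\,\ell(h).\tag{5.2}$$

Exchanging the coordinates and reversing time exchanges $b$ and $c$. The same argument therefore gives $p(R/2,R)=O(R^{1-c})$.

In the open first quadrant, $\frac{d}{dt}\log v\ge\|x\|^2$ and $\big|\frac d{dt}\log\|x\|\big|\le C\|x\|^2$. Hence the orbit of $(1,1/2)$ reaches a point $(\kappa'/2,\kappa')$ in finite time. By homogeneity, the orbit of $(R,R/2)$ reaches $(\kappa'R/2,\kappa'R)$ in time $O(R^{-2})$. It follows that
$$p(R,R/2)=O(R^{1-c})+O(R^{-2})=o(R^{1-b}),$$
and (5.2) gives $\ell(h)=0$. ∎

### 5.2. A Quadratic System

The quadratic example is built from the planar field
$$P(Z)=\big(2(\|Z\|^2-1)-Z_2(3+Z_1),\ Z_1(3+Z_1)\big)^T,$$
which has a repelling focus inside a limit cycle. Let $\Phi_\tau$ be the flow of the forced system
$$Z'=P(Z)+V,\qquad V'=0,\qquad Z,V\in\mathbb R^2 .$$
Primes denote derivatives along this flow. The following lemma is proved in Appendix A.

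**Lemma 5.3.** *There are $\epsilon_0,c_0>0$ such that the following hold for $\|V\|\le\epsilon_0$.*

1. *There is a repelling focus $Z^*(V)$ with eigenvalues $\lambda(V)$ and $\overline{\lambda(V)}$, depending smoothly on $V$. The Jacobian of $Z^*$ is invertible, $Z^*(0)=(0,-1/2)$, and $\operatorname{Re}\lambda(0)=1/4$.*
2. *Near the foci there are smooth functions $\zeta(Z,V)\in\mathbb C$ and $\psi(Z,V)\in\mathbb R$, vanishing at the foci, with $\zeta'=\lambda\zeta$ and $\psi'=Z_1-Z_1^*$. The pair $(\zeta,V)$ is a coordinate system whose range includes $|\zeta|\le1$, and this disc lies in $\|Z\|<1$.*
3. *Every solution starting on $|\zeta|=1$ satisfies $\|Z(\tau)\|\le3/2$ and $\int_0^\tau Z_1\le C-c_0\tau$ for all $\tau\ge0$, with a uniform constant $C$.*

**System 2.** For $(s,q,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2$ and a constant $N$, put $b=s/34+Nz_1$ and let
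$$\dot s=3bs,\qquad\dot q=5bq,\qquad\dot z=3bz+s^2P(z/s)+qy,\qquad\dot y=by .$$
The right hand side $f$ is a homogeneous quadratic polynomial.

**Theorem 5.4.** *For all sufficiently large $N$, System 2 is not decomposable over the native space of any admissible kernel on $\mathbb R^6$.*

*Proof.* **Coordinates.** On $\{s>0,\,q>0\}$ write
$$s=e^{3\rho},\qquad q=Qe^{5\rho},\qquad z=Ze^{3\rho},\qquad y=Ve^{\rho}/Q .$$
Lebesgue measure becomes $3e^{16\rho}Q^{-2}\,d\rho\,dQ\,dZ\,dV$. Moreover, $\nabla p\cdot f=s\,Wp$, where
$$W=a\,\partial_\rho+(P(Z)+V)\cdot\nabla_Z,\qquad a=\tfrac1{34}+NZ_1 .$$

By Grönwall's inequality there is $\kappa>0$ such that the derivatives of $\Phi_{-t}$ of order at most $22$ are $O(e^{\kappa t})$ along orbits that remain in $\|Z\|\le3/2$, $\|V\|\le\epsilon_0$. Neither $\kappa$ nor $c_0$ depends on $N$. Fix $N$ with $8c_0N>22\kappa+3$.

Let $a_*(V)$ be the value of $a$ at the focus, and set $\beta=\lambda/a_*$. Since $\operatorname{Re}\beta(0)=17/2$, there is $\epsilon\in(0,\epsilon_0)$ such that
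$$a_*>0\quad\text{and}\quad 33/4\le\operatorname{Re}\beta\le35/4\qquad\text{for }\|V\|\le\epsilon .$$
Constants below may depend on $N$.

**A first integral.** Near the foci, $\Psi=\zeta e^{N\beta\psi}$ satisfies $\Psi'=\beta a\Psi$. Extend $\Psi$ by this equation to the bounded open set $\Omega$ swept out by the forward orbits of $\{|\zeta|<1,\ \|V\|<\epsilon\}$.

Take a point of $\Omega$ whose backward orbit reaches $|\zeta|=1$ after time $\tau$. With $\tau$ held fixed, the formula
$$\Psi=(\Psi\circ\Phi_{-\tau})\exp\Big(\beta\int_0^\tau a\circ\Phi_{-t}\,dt\Big)$$
holds near that point. By Lemma 5.3(3), the derivatives of $\Psi$ of order at most $22$ at the point are bounded by
$$C(1+\tau)^{22}\exp\big((22\kappa+\tfrac9{34}-8c_0N)\tau\big)\le Ce^{-\tau}.$$
The time $\tau$ tends to infinity as the point approaches any boundary point of $\Omega$ with $\|V\|<\epsilon$. Hence $\Psi$, extended by zero, is $C^{22}$ on $\mathbb R^2\times\{\|V\|<\epsilon\}$, and $W(e^{-\beta\rho}\Psi)=0$.

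Choose a real smooth $\chi(Q,V)$, compactly supported in $(1,2)\times\{\|V\|<\epsilon\}$, with $\int\chi^2=1$. Choose a smooth $\omega(\rho)$ that vanishes for $\rho\le0$ and equals one for $\rho\ge1$. Define
$$g_0=\omega\,\chi\,e^{-\beta\rho}\,\Psi,$$
extended by zero to $\mathbb R^6$. Then $g_0\in L^2$ because $2\operatorname{Re}\beta\ge33/2>16$, and $\nabla g_0\cdot f$ has compact support.

On the support of $g_0$, $\langle x\rangle$ is comparable to $e^{5\rho}$. Each Cartesian derivative is $e^{-\rho}$, $e^{-3\rho}$, or $e^{-5\rho}$ times a vector field whose coefficients are smooth and independent of $\rho$. The derivatives of $g_0$ of order $22$ are therefore
$$O\big((1+\rho)^{22}e^{-(22+33/4)\rho}\big)=O(\langle x\rangle^{-6}).$$
Lemma 5.1 provides $g\in\mathcal D(A_f)$ with $\nabla(g-g_0)=O(\langle x\rangle^{-6})$.

**A boundary functional.** Let $\Sigma=\{Z=Z^*(V)\}$, parametrized by $(\rho,Q,V)$. For integers $j\ge0$, let $\Sigma_j$ be the part where $j\le\rho\le j+2$ and $(Q,V)\in\operatorname{supp}\chi$.

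Since $V=-P(Z)$ on $\Sigma$, this manifold is a graph over $(s,q,z)$. On $\Sigma_j$, the Jacobian of $(\rho,Q,V)\mapsto(s,q,z)$ is comparable to $e^{14j}$. The Cauchy–Schwarz inequality and (K3) give
$$\int_{\Sigma_j}\big(|h|+\|\nabla_yh\|\big)\,d\rho\,dQ\,dV\le Ce^{-7j}\|h\|_H,\qquad h\in H.\tag{5.3}$$

Near $\Sigma$, use the coordinates $(\sigma,Q,\zeta,V)$ with $\sigma=\rho-N\psi$. In these coordinates,
$$W=a_*\partial_\sigma+\lambda\zeta\partial_\zeta+\bar\lambda\bar\zeta\partial_{\bar\zeta},\qquad e^{-\beta\rho}\Psi=\zeta e^{-\beta\sigma},$$
and $\sigma=\rho$ on $\Sigma$. For $p\in\mathcal D(A_f)$, difference quotients in $\zeta$ give, as in the derivation of (5.1),
$$\partial_\rho\big(e^{\beta\rho}\,\partial_\zeta p|_\Sigma\big)=a_*^{-1}e^{\beta\rho}\,\partial_\zeta\big(s^{-1}A_fp\big)\big|_\Sigma .\tag{5.4}$$

Fix $\eta\in C_c^\infty(0,1)$ with integral one, and set
$$\Lambda_j(p)=\int_\Sigma\eta(\rho-j)\,\chi\,e^{\beta\rho}\,\partial_\zeta p\;d\rho\,dQ\,dV .$$
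Each $\Lambda_j$ is bounded on $H$. With $\tilde\eta(t)=\int_{t-1}^t\eta$, equation (5.4) gives
$$\Lambda_{j+1}(p)-\Lambda_j(p)=\int_\Sigma\tilde\eta(\rho-j)\,\chi\,a_*^{-1}e^{\beta\rho}\,\partial_\zeta\big(s^{-1}A_fp\big)\,d\rho\,dQ\,dV .$$

Because the Jacobian of $Z^*$ is invertible, $\partial_\zeta$ is, along $\Sigma$, a tangent vector field plus a combination of $e^\rho\partial_{y_1}$ and $e^\rho\partial_{y_2}$. All coefficients in this splitting are smooth functions of $(Q,V)$. Integrate the tangential part by parts, which costs a factor $O(1+j)$ from differentiating $e^{\beta(V)\rho}$. Then (5.3) gives
$$|\Lambda_{j+1}(p)-\Lambda_j(p)|\le C(1+j)\,e^{(35/4-3+1-7)j}\|A_fp\|_H=C(1+j)e^{-j/4}\|A_fp\|_H .$$
Thus $\Lambda=\lim\Lambda_j$ exists on $\mathcal D(A_f)$ and is continuous in the graph norm.

**Evaluation.** On $\Sigma_j$, $|\partial_\zeta p|\le Ce^{5j}\|\nabla p\|$. If $p\in\mathcal D_2$, the components of $q^2\nabla p$ lie in $H$, so (5.3) gives $\Lambda_j(p)=O(e^{(35/4+5-10-7)j})$. Hence $\Lambda$ vanishes on $\mathcal D_2$.

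On the other hand, $\Lambda_j(g_0)=\int\chi^2=1$ for $j\ge1$, and $\Lambda_j(g-g_0)=O(e^{(35/4+5-30)j})$. Therefore $\Lambda(g)=1$, and $\mathcal D_2$ is not a core. ∎

## 6. Exceptional Widths for the Exponential Dot Product Kernel

### 6.1. Countability of the Exceptional Set

The systems of Section 5 fail at every Gaussian width. This cannot happen over $E_\mu$, where dilation maps the whole space into $\mathcal D_0(A_f)$.

**Theorem 6.1.** *Let $f$ be a polynomial field. Suppose that $H=E_\mu$, or that $H=G_\mu$ and $x^Tf(x)\equiv0$. The following are equivalent:*

1. *kernel expansions form a core for $A_f$;*
2. *$f$ is decomposable;*
3. *$A_f$ is stable.*

*When $x^Tf\equiv0$, these hold over $G_\mu$ exactly when they hold over $E_{2/\mu}$.*

*Proof.* The implications $(1)\Rightarrow(2)\Rightarrow(3)$ were noted in Sections 2 and 3.

Assume (3) with $H=E_\mu$, and let $g\in\mathcal D(A_f)$. Take $r_j\uparrow1$ and $f_j(x)=r_jf(x/r_j)$, and let $g_j$ be as in Definition 2.2. Then $R_{r_j}g_j\to g$ and
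$$A_fR_{r_j}g_j=R_{r_j}A_{f_j}g_j\to A_fg .$$
Lemma 3.2 now gives (1).

If $x^Tf\equiv0$, then $J$ commutes with $A_f$ and with each $A_{f_j}$ by (3.1). Both this argument and condition (1) therefore transfer between $G_\mu$ and $E_{2/\mu}$. ∎

**Theorem 6.2.** *For every polynomial field $f$, the set $\mathcal E$ of widths $\mu$ for which $f$ is not decomposable over $E_\mu$ is at most countable.*

*Proof.* The map $U_\mu g=g(\cdot/\sqrt\mu)$ is unitary from $E_\mu$ onto $E_1$. For each $\mu\in\mathcal E$, choose $g^\mu\in\mathcal D(A_f)\setminus\mathcal D_0(A_f)$, with both domains taken in $E_\mu$. Set
$$\Xi(\mu)=(U_\mu g^\mu,\ U_\mu A_fg^\mu)\in E_1\oplus E_1 .$$

Suppose that $\nu_j\in\mathcal E$ increase strictly to $\mu\in\mathcal E$ and that $\Xi(\nu_j)\to\Xi(\mu)$. Since $U_\mu=R_{\sqrt{\nu_j/\mu}}\,U_{\nu_j}$, it follows that $g^{\nu_j}\to g^\mu$ and $A_fg^{\nu_j}\to A_fg^\mu$ in $E_\mu$. By Lemma 3.2, each $g^{\nu_j}$ lies in $\mathcal D_0(A_f)$ over $E_\mu$. Then so does $g^\mu$, which is a contradiction.

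Fix a countable base for the topology of $E_1\oplus E_1$. By the previous paragraph, for each $\mu\in\mathcal E$ there are a rational $q<\mu$ and a basic open set $O$ such that
$$\mu=\min\{\nu\in\mathcal E:\ \nu>q,\ \Xi(\nu)\in O\}.$$
There are only countably many pairs $(q,O)$. ∎

### 6.2. Examples

The examples rest on the one variable operator
$$B_k=t^{k+1}\frac d{dt}+kt^k-\mu t^{k+2},\qquad k\in\{1,3\}.$$

**Lemma 6.3.** *Let $n=1$. There is $\phi_k\in E_\mu$ with $B_k\phi_k=kt^k$, and $t\phi_3'\in E_\mu$. There is a bounded functional $u$ on $E_\mu$ with $u(t^k)>0$ and $u(B_kp)=0$ for every polynomial $p$.*

*Proof.* Let $\phi_k=\sum c_jt^{2j}$ with $c_0=1$ and $(2j+k)c_j=\mu c_{j-1}$. Then $B_k\phi_k=kt^k$. Consecutive squared norms of the terms have ratio $2j(2j-1)/(2j+k)^2$, so $\|c_jt^{2j}\|^2=O(j^{-k-1/2})$. This gives both membership claims.

Put $u(1)=0$ and $u(t^j)=u_j=\int_0^\infty t^{j-1}e^{-\mu t^2/2}dt$ for $j\ge1$. Integration by parts gives $\mu u_{j+2}=ju_j$, and hence
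$$u(B_kt^j)=(j+k)u_{j+k}-\mu u_{j+k+2}=0 .$$
The numbers $v_j=u_j^2/\|t^j\|^2$ satisfy $v_{j+2}/v_j=j^2/((j+1)(j+2))$. Thus $v_j=O(j^{-3/2})$, and $u$ is bounded. ∎

**System 3.** On $\mathbb R^4$, let $f(x)=(x_1^2,\ x_1x_2,\ -x_1^3x_3,\ \sqrt2\,x_1^3x_4)^T$.

**System 4.** On $\mathbb R^8$, put $\zeta_j=(x_{2j-1}+ix_{2j})/\sqrt2$ and let
$$\dot\zeta_j=2i\operatorname{Re}\big(a_j(\zeta_1)\big)\,\zeta_j,\qquad(a_1,a_2,a_3,a_4)(t)=(t^3,\ 3t^3,\ -t^5,\ \sqrt2\,t^5).$$
This system has degree six and conserves each $|\zeta_j|$, so all of its trajectories are bounded.

**Theorem 6.4.** *For Systems 3 and 4, the set $\mathcal E$ is dense in $(0,\infty)$. The widths for which System 4 is not decomposable over $G_\mu$ also form a countable dense set.*

*Proof.* The positive numbers $\mu=m-\sqrt2\,m'$, with $m$ and $m'$ nonnegative integers, are dense in $(0,\infty)$. Fix one of them.

For System 3, let $\Pi h$ be the coefficient of $x_2x_3^mx_4^{m'}$ in $h$, viewed as a function of $x_1$. The map $\Pi$ is bounded and $\Pi A_f=B_1\Pi$. Hence $u(\Pi A_fp)=0$ for all $p\in\mathcal D_0(A_f)$. However, $g=x_2x_3^mx_4^{m'}\phi_1(x_1)$ lies in $\mathcal D(A_f)$ and has $u(\Pi A_fg)=u_1>0$.

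For System 4, put $\omega_j=(x_{2j-1}-ix_{2j})/\sqrt2$. The change of variables $x\mapsto(\zeta,\omega)$ is unitary on $\mathbb C^8$, so it preserves the form of the norm. In these variables,
$$A_f=i\sum_j\big(a_j(\zeta_1)+a_j(\omega_1)\big)\big(\zeta_j\partial_{\zeta_j}-\omega_j\partial_{\omega_j}\big).$$
Let $\Pi h$ be the coefficient of $\zeta_2\zeta_3^m\zeta_4^{m'}$ in $h|_{\omega=0}$. Then $\Pi A_f=iB_3\Pi$, so $u\circ\Pi A_f$ again vanishes on $\mathcal D_0(A_f)$. For $g=\zeta_2\zeta_3^m\zeta_4^{m'}\phi_3(\zeta_1)$,
$$A_fg=i\zeta_2\zeta_3^m\zeta_4^{m'}\big(3\zeta_1^3+\omega_1^3\zeta_1\phi_3'(\zeta_1)+(3\omega_1^3-\mu\omega_1^5)\phi_3(\zeta_1)\big).$$
This function lies in $E_\mu$ by Lemma 6.3, and $u(\Pi A_fg)=3iu_3\ne0$.

In both cases polynomials are not a core. The conclusions follow from Lemma 3.2 and Theorems 6.1 and 6.2, since System 4 satisfies $x^Tf\equiv0$. ∎

The part of the domain that kernel expansions miss can contain a conservation law.

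**Theorem 6.5.** *Let $f(x)=(x_1^2,\ (x_1-\mu x_1^3)x_2,\ -x_1x_2)^T$. There is $g\in E_\mu$ with $A_fg=0$ and $\partial_3g(0)=1$. Nevertheless, there is $\delta_0>0$ such that every polynomial and every kernel expansion $p$ satisfies*
$$\|A_fp\|_{E_\mu}\ge\delta_0\,|\partial_3p(0)| .$$

*Proof.* Take $g=x_3+x_2\phi_1(x_1)$. By Lemma 3.2 it suffices to prove the inequality for polynomials. Put $p_j(t)=\partial_jp(t,0,0)$ and $h_j(t)=\partial_j(A_fp)(t,0,0)$. Then
$$h_2=B_1p_2-tp_3,\qquad h_3=t^2p_3' .$$
Comparison of coefficients gives $\|t(p_3-p_3(0))\|\le\|h_3\|$. Applying $u$ to the first identity yields
$$u_1|p_3(0)|\le\|u\|\,(\|h_2\|+\|h_3\|)\le C\|A_fp\| .\qquad∎$$

## 7. Discussion

The linear constraints used in the algorithm of [1] remain valid, since $A_fp=\sum\theta_iA_{Y_i}p$ for each kernel test function $p$. The examples limit what can be inferred from those constraints about the operator.

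First, the constraints can be strictly weaker than the Liouville equation. For System 1 with $c=b$ and any Gaussian width, add the Riesz representer of $\ell$ to the occupation kernel of a trajectory $\gamma$. The resulting $\Gamma$ satisfies $\langle A_fp,\Gamma\rangle_H=p(\gamma(T))-p(\gamma(0))$ for every kernel expansion $p$, but not for every $p\in\mathcal D(A_f)$.

Second, no general theorem can deduce convergence of Liouville operators from convergence of parameter estimates and Assumption 1 alone, even in the weak sense of Definition 2.2. By Theorem 5.2, changing to another admissible kernel does not help.

The two kernels of [1] behave differently in this respect. For the exponential dot product kernel, a width drawn from any atomless distribution almost surely avoids the exceptional set of a given polynomial system. For the Gaussian kernel there may be no good width. The Lorenz system is decomposable for both kernels at every width by Theorem 4.1, because its quadratic part $(0,-x_1x_3,x_1x_2)^T$ is orthogonal to $x$.

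Two questions are not resolved here. One is whether a cubic field can have an exceptional width over $E_\mu$. The other is the least dimension of a quadratic counterexample over $G_\mu$, which lies between two and six.

## 8. Conclusion

A common dense domain does not ensure that a polynomial Liouville operator is the closed sum of its monomial terms. Over the Gaussian native space, this property holds for all fields of a given degree, in every dimension, exactly when that degree is at most one. Over the exponential dot product space it holds for every polynomial field outside a countable set of widths, and that set can be dense.

## Appendix A. Proof of Lemma 5.3

The only zero of $P$ in $\|Z\|\le3/2$ is $(0,-1/2)$. The Jacobian there is $\left(\begin{smallmatrix}1/2&-5\\3&0\end{smallmatrix}\right)$, with trace $1/2$ and determinant $15$. The implicit function theorem gives the first assertion.

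The second assertion is Poincaré's linearization with parameters. Uniformly on a small complex neighborhood of $(Z^*(0),0)$, solutions satisfy $\|Z(-\tau)-Z^*\|\le Ce^{-\tau/5}\|Z(0)-Z^*\|$ for $\tau\geq0$. Let $l_V$ be a left eigenvector for $\lambda(V)$, chosen analytically in $V$, and set
$$\zeta=\lim_{\tau\to\infty}e^{\lambda\tau}\,l_V\big(Z(-\tau)-Z^*\big),\qquad\psi=\int_0^\infty\big(Z_1(-\tau)-Z_1^*\big)\,d\tau .$$
The expression under the limit has $\tau$-derivative $O\big(e^{(\operatorname{Re}\lambda-2/5)\tau}\|Z(0)-Z^*\|^2\big)$. Both formulas therefore converge uniformly and define analytic functions with the stated derivatives along the flow.

Moreover, $\zeta=l_V(Z-Z^*)+O(\|Z-Z^*\|^2)$, and $l_V:\mathbb R^2\to\mathbb C$ is invertible because $\lambda$ is not real. Multiplying $\zeta$ by a large constant places the disc $|\zeta|\le1$ inside the coordinate chart and inside $\|Z\|<1$.

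For the third assertion, let $L=(\|Z\|^2-1)e^{-4Z_2/3}$. When $V=0$, direct differentiation gives
$$L'=-\tfrac43Z_1^2L .$$
Choose $\delta>0$ below the minimum of $L$ on $\|Z\|=3/2$, and let $S=\{\|Z\|\le3/2,\ L\le\delta\}$. For $V=0$, the set $S$ is forward invariant. Every solution in $S$ other than the equilibrium has $\int_0^1Z_1^2>0$, since $Z_1\equiv0$ forces $Z_2$ to be constant. The time one map therefore sends $S$ into its interior.

By compactness, for small $V$ every solution starting in $S$ stays in $\|Z\|<3/2$ for unit time and is then in $S$. If it starts outside the disc $|\zeta|<1$, it also has $\int_0^1Z_1^2\ge c_1$ for a fixed $c_1>0$. No solution enters that disc from outside, because $\operatorname{Re}\lambda>0$.

Iterating these facts and integrating $Z_2'=3Z_1+Z_1^2+V_2$ gives
$$3\int_0^\tau Z_1\le3-c_1(\tau-1)+\|V\|\tau .$$
The assertion follows with $\epsilon_0\le c_1/2$ and $c_0=c_1/6$. ∎
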